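# Diverse Pre-training Linearizes Features in Deep Networks Trained by SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks trained on narrow data couple predictive features with uncorrelated background features, and then fail when the background shifts. Zhang et al. (2024), who identified this *feature contamination*, conjectured that diverse pre-training mitigates it by making the representation linear in the features while keeping all of them. We prove this conjecture in a model where diversity means that pre-training domains are randomly oriented in $\mathbb R^d$. The encoder is a non-linear network of any fixed depth, and all its layers are trained by SGD on a contrastive loss. We show that the learned part of every layer is close to a multiple of a linear isometry, uniformly over all inputs. Width $\widetilde O(d)$ and $\widetilde O(d^2)$ domains suffice. With clipped updates, $\widetilde O(d)$ domains suffice for any fixed downstream task, which is optimal up to logarithms. Under explicit choices of hyperparameters the whole encoder becomes approximately a non-zero multiple of an isometry. Linear probes trained on one domain then generalize under arbitrary shifts of the background.

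## 1. Introduction

Pre-training on diverse data is among the few reliable ways to improve out-of-distribution (OOD) generalization. The robustness of CLIP (Radford et al., 2021) comes mainly from its training distribution (Fang et al., 2022). Much of it survives when images resembling the test set are removed from that distribution (Mayilvahanan et al., 2024). Diversity therefore seems to affect how a network behaves on inputs unlike any it has seen.

Zhang et al. (2024) proposed an explanation. They proved that a two-layer ReLU network trained on a single domain absorbs background features that are independent of the label, while a linear network does not. They also found that distilling a robust encoder on narrow data loses much of its robustness. This led to their conjecture, which has three parts: sufficiently diverse pre-training **keeps** the uncorrelated features, **linearizes** them, and thereby **improves OOD generalization**. They left its proof open, noting that it calls for a model of the pre-training data and an analysis of SGD.

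Existing theory leaves two gaps.

(i) Results on linear representations mostly leave out optimization. Zimmermann et al. (2021) and Klindt et al. (2026) show that optimal self-supervised encoders recover latent variables up to an orthogonal map. Uselis et al. (2026) show that compositional generalization requires linear, orthogonal representations. These results do not show that SGD finds such an encoder. Moreover, a small average error under the pre-training distribution gives no control on a downstream region of exponentially small mass.

(ii) Results that do derive linearity from training concern two-layer networks, either with antipodally symmetric labels (Lyu et al., 2021; Hajjar & Chizat, 2023) or in the kernel regime (Hu et al., 2020).

### 1.1 Our Results and Implications

We let each domain have arbitrary internal structure and a uniformly random orientation. In particular, every domain may be a copy of the contaminating task of Zhang et al. We prove the following.

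- **Everything that is learned is linear** (Theorem 3.1). This holds at every layer and on every input. It needs no relation between labels and inputs, and the weights need not stay near their initialization.
- **Every feature is kept** (Corollary 3.2 and Theorem 3.3). Once the learned part dominates the initialization, the encoder is approximately a scaled isometry. We prove that training reaches this state.
- **Probes are free from contamination** (Theorem 3.4). Their OOD risk is close to their in-distribution (ID) risk, even if the test background is chosen adversarially.
- **Diversity is needed** (Proposition 3.5). Our near-linear bounds on the width and the number of domains are optimal up to logarithms.

To our knowledge, this is the first proof that SGD makes a deep non-linear encoder linear on its whole input space. The conjecture was stated informally, and Section 4.1 lists what our formalization leaves out.

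## 2. A Theoretical Model of Diverse Pre-training

**Notation.** Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, and let $\mathbb E_x$ be the uniform average over it. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For functions on $\mathbb S$, put $\|f\|_2^2=\mathbb E_x\|f(x)\|^2$ and $\|f\|_\infty=\sup_x\|f(x)\|$. An *isometry* is a matrix $O$ with $O^\top O=I_d$.

We let $d\to\infty$. The depth $L$, the number of steps $\tau$, the tuple size $n$ and the hyperparameters are constants. The symbol $\Lambda$ denotes a factor $\log^{C}d$, whose constant exponent may change between occurrences. "W.h.p." means with probability $1-d^{-\omega(1)}$.

### 2.1 Pre-training Data

An *example* $\xi=(x_1,\dots,x_n;\ell)$ consists of $n$ inputs in $\mathbb S$ and a $C^2$ function $\ell:\mathbb R^{n\times n}\to\mathbb R$, which encodes any labels. We assume that $\ell(0)$ and the first two derivatives of $\ell$ are bounded by a constant. An encoder $g$ incurs the loss $\ell(\Gamma)$, where $\Gamma_{jk}=\langle g(x_j),g(x_k)\rangle$. This covers softmax, sigmoid and logistic triplet losses on inner products.

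**Definition 2.1 (Diverse data).** A *domain* is a random list of $N\ge1$ examples, which may be arbitrarily dependent. The data are *diverse* if the law of a domain is unchanged when one rotation $Q\in SO(d)$ is applied to all its inputs. They are *informative* if a uniformly chosen example satisfies, for a constant $c_0>0$,
$$\mathbb E\sum_{j,k}\partial_{jk}\ell(0)\,\langle x_j,x_k\rangle\le -c_0. \tag{1}$$

**Remarks on the data.** For the usual contrastive losses, (1) says that positive pairs overlap more than negative pairs on average.

In the model of Zhang et al. (2024, Definition 3.1), the label $y$ is a uniform sign and
$$x=\sum_{j\in\mathcal S_{\rm core}}y z_j m_j+\sum_{j\in\mathcal S_{\rm bg}}z_jm_j. \tag{2}$$
Here $m_1,\dots,m_{d_0}$ are orthonormal and $|\mathcal S_{\rm core}|=\Theta(d_0)$. The $z_j\in[0,1]$ are independent of each other and of $y$, with means $\Theta(1)$.

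Give each domain its own uniformly random dictionary, and normalize the inputs. Draw $x_1,x_2$ from one class and $x_3$ from the other, and use $\ell=\log(1+e^{\Gamma_{13}-\Gamma_{12}})$. These data are diverse. They are also informative, because the left side of (1) equals $-\sum_{j\in\mathcal S_{\rm core}}(\mathbb E[z_j/\|z\|])^2$ and $\|z\|\le\sqrt{d_0}$.

### 2.2 Model and Training

**Model.** Let $L\ge2$ and $d\le m\le\mathrm{poly}(d)$. For a fixed Lipschitz activation $\sigma$, put $\phi(z)=m^{-1/2}\sigma(\sqrt m\,z)$, applied entrywise. The encoder $g$ is defined by
$$h^0(x)=x,\qquad z^l=W^lh^{l-1},\qquad h^l=\phi(z^l)-\mathbb E_x\phi(z^l(x)),\qquad g=z^L .$$
Here $W^1\in\mathbb R^{m\times d}$ and the other matrices are $m\times m$. The centering is an idealized mean-only batch normalization. It is part of the architecture and uses no data.

Initial weights are independent $\mathcal N(0,1/m)$ variables. Those of the last layer are multiplied by a constant $\varsigma\in(0,1]$.

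Backpropagation uses a bounded Lipschitz function $\psi$ as the derivative of $\sigma$. Taking $\psi=\sigma'$ gives exact gradients for GELU, SiLU, softplus and tanh. ReLU is covered if its derivative is smoothed at the kink.

**Training.** Step $t$ draws $T$ fresh independent domains. Let $\widehat\nabla_l$ be the gradient of their average loss with respect to $W^l$. The update is
$$W^l_{t+1}=(1-\lambda\eta^l_t)\,W^l_t-\eta^l_t\,d\,\widehat\nabla_l, \tag{3}$$
with constants $\eta_t^l,\lambda\ge0$ and $\lambda\eta_t^l\le1$. The factor $d$ compensates for the signal being spread over $d$ directions. It allows each layer to change by order one in operator norm, the scale associated with feature learning (Yang et al., 2023).

*Clipped SGD* first caps the singular values of $d\widehat\nabla_l$ at $\theta=\log^{C}d$, for any sufficiently large constant $C$.

Put $\rho^l_t=\prod_{s<t}(1-\lambda\eta^l_s)$. Each pre-activation splits into a remnant of the initialization and a **learned part** $u^l_t$:
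$$z^l_t=\rho^l_tW^l_0h_t^{l-1}+u^l_t,\qquad u^l_t:=(W^l_t-\rho^l_tW^l_0)\,h^{l-1}_t. \tag{4}$$

**Definition 2.2 (Linearized encoder).** An encoder $g$ is *$\epsilon$-linear* if $\|g(x)-aOx\|\le\epsilon a$ for all $x\in\mathbb S$, for some $a>0$ and some isometry $O$. It is *$\epsilon$-linear on $\mu$* if the bound holds in $L^2(\mu)$.

## 3. Main Theoretical Results

**Technical challenges.** The trained weights are neither Gaussian nor independent across layers. A direct stability bound for (3) loses powers of $d$ and $m$ at every step. We also need control of regions that training never visits. Each class in (2) concentrates in a spherical cap of mass $e^{-\Omega(d)}$, which polynomially many pre-training inputs miss.

**Our approach.** On diverse data, centered forward and backward signals have covariance $\widetilde O(1/d)$. This cancels the factor $d$ in (3) and makes population training stable, up to logarithms. The kernels of the trained network therefore concentrate around their means, which are rotation invariant.

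An invariant kernel spreads its linear component over $d$ directions and each higher component over at least $d^2/2$ directions. Since updates act through these kernels, only the linear component is learned. Complete proofs are in the appendix.

***1. Everything that is learned is linear.***

**Theorem 3.1 (Linearization).** *Suppose the data are diverse. For $l\le L$ and $t\le\tau$ there are deterministic numbers $a^l_t\ge0$ and random isometries $O^l_t$ with the following properties.*

*(a) For SGD with $T\ge\Lambda d^2$, w.h.p., for all $l$ and $t$,*
$$\sup_{x\in\mathbb S}\|u^l_t(x)-a^l_tO^l_tx\|\le\Lambda\Big(\frac1d+\sqrt{\frac dm}+\frac d{\sqrt T}\Big).$$

*(b) For clipped SGD and any probability measure $\mu$ on $\mathbb S$ chosen independently of training, with probability $1-o(1)$, for all $l$ and $t$,*
$$\|u^l_t(x)-a^l_tO^l_tx\|_{L^2(\mu)}\le\Lambda\Big(\frac1d+\sqrt{\frac dm}+\sqrt{\frac dT}\Big).$$

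The measure $\mu$ may be singular, for example a point mass. Some learning rates may also be zero. Frozen lower layers can then be read as a random non-linear generator of observations, and the theorem says that the trained layers are linear in its latent variables.

***2. Every feature is kept.*** Theorem 3.1 gives all directions the same coefficient, so pre-training keeps either all features or none. The loss tells us which. Let $\mathcal L(g)$ be the population loss of $g$.

**Corollary 3.2 (Any successful run linearizes).** *Fix $\epsilon\in(0,1)$ and $\Delta>0$. Suppose the data are diverse, $m\ge\Lambda d$ and $T\ge\Lambda d^2$. There is a constant $c>0$, depending only on $n$ and the bounds on $\ell$, such that w.h.p. every SGD iterate satisfying*
$$\mathcal L(g_t)\le\mathcal L(0)-\Delta\qquad\text{and}\qquad \varsigma\rho^L_t\|h^{L-1}_t\|_\infty\le c\,\epsilon\sqrt\Delta$$
*is $\epsilon$-linear.*

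The learning rates here are arbitrary. For bounded $\sigma$, the second condition only asks for a small initial scale or enough weight decay. The next theorem makes no assumption about the outcome of training.

**Theorem 3.3 (Pre-training succeeds).** *Suppose the data are diverse and informative, and $\sigma(s)>\sigma(-s)$ for all $s>0$. Fix $\epsilon\in(0,1/2)$, and let $m\ge\Lambda d$ and $T\ge\Lambda d^2$.*

*(a) (One learning rate.) Train all layers with the same rate $\eta\in(0,1]$ and $\lambda=0$. Take $\varsigma=c\epsilon$ for a small constant $c>0$. Then there is a deterministic $t=O(\eta^{-1}\log(1/\epsilon))$ such that $g_t$ is $\epsilon$-linear w.h.p.*

*(b) (Standard initialization.) Take $\varsigma=1$ and sufficiently small constants $\eta,\lambda>0$. There is $t_1=O(\log(1/\epsilon))$ such that for every $\tau\ge t_1$ there is a constant $\gamma>0$ with the following property. If the last layer has rate $\eta$ and the others have rates at most $\gamma$, then w.h.p. $g_t$ is $\epsilon$-linear for all $t_1\le t\le\tau$.*

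*In both cases the scale $a$ is bounded below independently of $\epsilon$ and $d$. For clipped SGD, $T\ge\Lambda d$ gives the same conclusions on any fixed $\mu$, with probability $1-o(1)$.*

All the activations listed in Section 2.2 satisfy the condition on $\sigma$.

***3. Linearization removes contamination.*** A *downstream task* has labels $y\in\{\pm1\}$ and inputs $x=x_{\rm c}+x_{\rm b}$ with $\|x\|\le1$. The core $x_{\rm c}$ and the background $x_{\rm b}$ lie in unknown complementary orthogonal subspaces.

Under the ID distribution, $\mathbb E[x_{\rm b}\mid x_{\rm c},y]$ is constant. An OOD distribution has the same law of $(x_{\rm c},y)$ and an arbitrary background, which may depend on the label.

Extend the encoder by $\tilde g(x)=a^{-1}\|x\|\,g(x/\|x\|)$. The *probe* $\langle w,\tilde g(x)\rangle+w_0$ minimizes the ID hinge risk plus $\frac\nu2\|w\|^2$.

**Theorem 3.4 (ID and OOD risks).** *Let $\epsilon,\nu\in(0,1]$. If $g$ is $\epsilon$-linear, then for every downstream task and every OOD distribution the probe satisfies*
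$$\mathcal R_{\rm OOD}\le\mathcal R_{\rm ID}+8\,\epsilon^{1/2}\nu^{-3/4}.$$
*For the tasks (2), scaled by $d_0^{-1/2}$, the choice $\nu=\epsilon^{2/7}$ gives $\mathcal R_{\rm OOD}=O(\epsilon^{2/7})+e^{-\Omega(d_0)}$. For a given ID/OOD pair, it suffices that $\mathbb E\|\tilde g(x)-Ox\|\le\epsilon$ under both distributions.*

Theorems 3.3 and 3.4 together establish the three parts of the conjecture in our model.

***4. Diversity is needed.***

**Proposition 3.5 (Few domains).**

*(a) If $N=1$, then for either algorithm, every $a\ge0$ and every isometry $O$,*
$$\|u^L_t(x)-aOx\|_2^2\ge a^2(1-nTt/d).$$

*(b) Let $\sigma$ be non-affine with $\sigma(s)>\sigma(-s)$ for $s>0$. Fix $\alpha\in(0,1)$ and orthogonal vectors $x_{\rm c},x_{\rm b},x_{\rm b}'$ with squared norms $\alpha,1-\alpha,1-\alpha$. Train only the last layer, with any objective, on the two inputs $\pm x_{\rm c}+x_{\rm b}$. Write $D=W^L_t-\rho^L_tW^L_0$ and $u=u_t^L$. There is a constant $\vartheta\in(0,1)$, depending only on $\sigma,L,\alpha$, such that*
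$$u(x_{\rm c}+x_{\rm b}')-u(-x_{\rm c}+x_{\rm b}')=\vartheta\,[u(x_{\rm c}+x_{\rm b})-u(-x_{\rm c}+x_{\rm b})]+o_{\mathbb P}(\|D\|).$$

By (a), Theorem 3.1(b) needs $\Omega(d)$ domains. An isometry also needs $m\ge d$.

In (b), changing the background shrinks the class separation by a constant factor. If $\|D\|=O(1)$, a bounded probe on $u$ that fits the values $\pm1$ has OOD hinge risk at least $1-\vartheta-o_{\mathbb P}(1)$. This holds even when the objective is distillation from an exactly linear teacher. On diverse data, Theorem 3.3(b) linearizes the same network with the same layers frozen.

## 4. Conclusion

**Takeaway 1: Linearity can come from diversity alone.** Theorem 3.1 does not assume linear targets, a narrow embedding or a skip connection.

**Takeaway 2: Robustness does not require discarding the background.** The encoder preserves it. Because it does so linearly, a regularized probe ignores it.

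**Takeaway 3: Pre-training need not visit the test region.** Polynomially many inputs determine the encoder on the whole sphere.

### 4.1 Limitations and Future Work

Exact rotation invariance is an idealization, and we do not treat anisotropic data or reused domains. Our encoder has one tower and centered activations. The discontinuous derivative of ReLU is not covered.

The number of steps is an arbitrary constant, and the logarithmic exponents grow quickly with it and with the depth. Longer training may learn non-linear features.

Theorem 3.1 and Corollary 3.2 allow large changes in the hidden layers. The proof of Theorem 3.3 keeps those changes below a small constant, independent of $d$, $m$ and $T$.

## References

- Altrock, F., Dereich, S. Maximal-update limits of neural networks: Operator representations, sample path regularity and uniform coupling bounds. arXiv:2612.28452, 2026.
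- Atkinson, K., Han, W. *Spherical Harmonics and Approximations on the Unit Sphere.* Springer, 2012.
- Boucheron, S., Lugosi, G., Massart, P. *Concentration Inequalities.* Oxford, 2013.
- El Karoui, N. The spectrum of kernel random matrices. *Ann. Statist.*, 2010.
- Fang, A., et al. Data determines distributional robustness in contrastive language image pre-training (CLIP). *ICML*, 2022.
- Ghorbani, B., Mei, S., Misiakiewicz, T., Montanari, A. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.
- Hajjar, K., Chizat, L. On the symmetries in the dynamics of wide two-layer neural networks. arXiv:2211.08771, 2023.
- Han, Q., Imaizumi, M. Precise gradient descent training dynamics for finite-width multi-layer neural networks. arXiv:2505.04898, 2025.
- HaoChen, J. Z., Wei, C., Kumar, A., Ma, T. Beyond separability: Analyzing the linear transferability of contrastive representations to related subpopulations. arXiv:2204.02683, 2022.
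- Hu, W., Xiao, L., Adlam, B., Pennington, J. The surprising simplicity of the early-time learning dynamics of neural networks. *NeurIPS*, 2020.
- Johnston, W. J., Fusi, S. Abstract representations emerge naturally in neural networks trained to perform multiple tasks. *Nature Communications*, 2023.
- Klindt, D., LeCun, Y., Balestriero, R. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.
- Lyu, K., Li, Z., Wang, R., Arora, S. Gradient descent on two-layer nets: Margin maximization and simplicity bias. *NeurIPS*, 2021.
- Mayilvahanan, P., et al. Does CLIP's generalization performance mainly stem from high train-test similarity? *ICLR*, 2024.
- Radford, A., et al. Learning transferable visual models from natural language supervision. *ICML*, 2021.
- Shen, K., et al. Connect, not collapse: Explaining contrastive learning for unsupervised domain adaptation. *ICML*, 2022.
- Uselis, A., Dittadi, A., Oh, S. J. Compositional generalization requires linear, orthogonal representations in vision embedding models. arXiv:2602.24264, 2026.
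- Yang, G., Hu, E. J. Feature learning in infinite-width neural networks. arXiv:2011.14522, 2020.
- Yang, G., Simon, J. B., Bernstein, J. A spectral condition for feature learning. arXiv:2310.17813, 2023.
- Zhang, T., Zhao, C., Chen, G., Jiang, Y., Chen, F. Feature contamination: Neural networks learn uncorrelated features and fail to generalize. *ICML*, 2024. arXiv:2406.03345.
- Zimmermann, R. S., et al. Contrastive learning inverts the data generating process. *ICML*, 2021.

# Appendix

Section A computes the population gradient. Section B proves Theorem 3.1 and Corollary 3.2, Section C proves Theorem 3.3, and Section D proves the remaining results. Section E states the standard facts (E1)–(E4) that we use, and Section F discusses further related work.

## A. Preliminaries

### A.1 Flat Fields

A *field* is a vector-valued function on $\mathbb S$. Call it *flat* if $\|\mathbb E_x ff^\top\|\le\Lambda/d$. By (E2), every centered $\Lambda$-Lipschitz field is flat.

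Let $f$ be flat. For any field $f'$ and any matrix $M$,
$$\|Mf\|_2\le\frac{\Lambda}{\sqrt d}\|M\|_F,\qquad \|\mathbb E_x f'f^\top\|_F\le\frac\Lambda{\sqrt d}\|f'\|_2. \tag{5}$$
The first bound follows by taking a trace, and the second by Cauchy–Schwarz in each row. If $f'$ is also flat, Cauchy–Schwarz gives $\|d\,\mathbb E_xf'f^\top\|\le\Lambda$.

### A.2 Gradient Calculations

Let $\omega=(\xi,j)$ be a random example with a uniform index $j\in[n]$. Put
$$e(\omega)=\sum_kS_{jk}(\Gamma)\,g(x_k),\qquad S_{jk}=n(\partial_{jk}\ell+\partial_{kj}\ell).$$
The differential of the population loss in the direction $\dot g$ is $\mathbb E\langle e(\omega),\dot g(x_j)\rangle$.

By diversity, each $x_k$ is uniform on $\mathbb S$. Let $\pi_x$ be the law obtained by applying to $\omega$ a uniformly random rotation that sends $x_j$ to $x$. This is a version of the conditional law of $\omega$ given $x_j=x$. A rotation $Q$ maps $\pi_x$ to $\pi_{Qx}$.

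The chain rule now gives the expected gradient $\nabla_l$ through the following backward pass:
$$\begin{gathered}
b^L(x)=\mathbb E_{\omega\sim\pi_x}e(\omega),\qquad c^l=b^l-\mathbb E_xb^l,\\
v^l=(W^{l+1})^\top c^{l+1},\qquad b^l=\psi(\sqrt m z^l)\odot v^l\quad(l<L),\\
\nabla_l=\mathbb E_x\,c^l(h^{l-1})^\top .
\end{gathered}\tag{6}$$
We used that centering is self-adjoint and that $h^{l-1}$ has mean zero.

The *truncated pass* with levels $B_1,\dots,B_{L-1}$ replaces $v^l$ by $[v^l]$ in the formula for $b^l$. The bracket clips each coordinate to $[-B_l/\sqrt m,B_l/\sqrt m]$. Truncation is only a proof device, and it does not affect the forward pass.

## B. Linearization: Proofs of Theorem 3.1 and Corollary 3.2

### B.1 Stability of One Step

**Lemma B.1.** *Suppose all layers of $W$ and $W'$ have operator norm at most $\Lambda$, and all levels are at most $\Lambda$. Put $\delta=\|W-W'\|_F$. Primes denote the truncated pass at $W'$.*

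1. *The fields $z',h',v',b',c'$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz in $x$. Hence $h'$ and $c'$ are flat, and $\|d\nabla'_l\|\le\Lambda$.*
2. *If the pass at $W$ is truncated at the same levels, each of these fields satisfies $\|f-f'\|_\infty+\sqrt d\,\|f-f'\|_2\le\Lambda\delta$. Also $\|d\nabla_l-d\nabla'_l\|_F\le\Lambda\delta$.*
3. *If the pass at $W$ is not truncated, then $\|d\nabla_l-d\nabla_l'\|_F\le\Lambda(\delta+\sqrt d\,\zeta)$, where $\zeta=\sum_l\|v'^l-[v'^l]\|_2$.*

*The bounds on $v^l$ do not depend on $B_1,\dots,B_l$.*

*Proof.* The map $\phi$ is Lipschitz with a constant independent of $m$. So the forward fields are bounded and $\Lambda$-Lipschitz, and both $h$ and $h'$ are flat. We have
$$z^l-z'^l=W^l(h^{l-1}-h'^{l-1})+(W^l-W'^l)h'^{l-1}.$$
The last term is at most $\Lambda\delta$ uniformly, and at most $\Lambda\delta/\sqrt d$ in $L^2$ by (5). Centering increases either norm by a factor of at most two. Induction on $l$ proves part 2 for the forward fields.

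Since $S$ is bounded and Lipschitz,
$$\|e(\omega)-e'(\omega)\|\le\Lambda\sum_k\|g(x_k)-g'(x_k)\|.$$
With Jensen's inequality, this proves part 2 for $b^L$.

Given $x,\tilde x\in\mathbb S$, a planar rotation $Q$ with $Qx=\tilde x$ satisfies $\|Q-I\|=\|x-\tilde x\|$. Apply the last display to $g'\circ Q$ and $g'$, and use that $Q$ maps $\pi_x$ to $\pi_{\tilde x}$. This shows that $b'^L$ is $\Lambda$-Lipschitz. It is bounded because $g'$ and $S$ are.

For $l<L$, boundedness and Lipschitz continuity of $\psi$ give
$$\|\psi(\sqrt mz)\odot[v]-\psi(\sqrt mz')\odot[v']\|\le C\|v-v'\|+CB_l\|z-z'\|. \tag{7}$$
Applied at two inputs, this proves part 1 by descending induction on $l$. Next,
$$v^l-v'^l=(W^{l+1})^\top(c^{l+1}-c'^{l+1})+(W^{l+1}-W'^{l+1})^\top c'^{l+1}.$$
Since $c'^{l+1}$ is flat, (5) and (7) prove part 2 for the backward fields.

If the pass at $W$ is not truncated, the right side of (7) gains the term $C\|v'-[v']\|$. The same induction then gives $\|c^l-c'^l\|_2\le\Lambda(\delta/\sqrt d+\zeta)$.

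Finally, write
$$\nabla_l-\nabla_l'=\mathbb E_x(c^l-c'^l)(h^{l-1})^\top+\mathbb E_x\,c'^l(h^{l-1}-h'^{l-1})^\top .$$
The fields $h^{l-1}$ and $c'^l$ are flat, so (5) gives both gradient bounds. ∎

### B.2 A Reference Process

Let $\bar W_0$ be $W_0$ with its singular values capped at $3$, or at $3\varsigma$ in the last layer. Capping is the Frobenius projection onto an operator-norm ball. It is therefore $1$-Lipschitz, and it commutes with orthogonal transformations. By (E1), $\bar W_0=W_0$ with probability $1-e^{-\Omega(m)}$.

The *reference process* $\bar W_t$ starts at $\bar W_0$ and follows (3), using truncated population gradients with deterministic levels $B_{t,l}$. Bars denote its fields.

Call an $\mathbb R^m$-valued field $f(x;W_0)$ *regular* if:

- it is bounded by $\Lambda$ and $\Lambda$-Lipschitz in $x$, for every $W_0$;
- at any two initializations, $\|f-f'\|_\infty+\sqrt d\,\|f-f'\|_2\le\Lambda\|W_0-W_0'\|_F$;
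- replacing $W^1_0$ by $W^1_0Q^\top$, for a rotation $Q$, replaces $f(x)$ by $f(Q^\top x)$.

**Lemma B.2.** *There are levels $B_{t,l}\le\Lambda$ for which the following hold. All reference weights and scaled gradients $d\bar\nabla_l$ have operator norm at most $\Lambda$. All reference fields in layers $l\ge1$, including $\bar u^l_t$, are regular. Moreover, w.h.p.,*
$$\sum_{t,l}\|\bar v_t^l-[\bar v^l_t]\|_2\le d^{-2}.$$

*Proof.* Consider any levels of size at most $\Lambda$. Parts 1 and 2 of Lemma B.1 give the norm bounds and the first two properties, by induction on $t$. The third property follows from diversity. Regularity of $\bar u_t^l$ follows from (4) and (5).

Choose the levels in the order in which they are used: by increasing $t$, and by decreasing $l$ within a step. Let $\Lambda_1$ be the regularity constant of $\bar v^l_t$. It depends only on levels already chosen.

Fix $x$, and let $X$ be $\sqrt m$ times one coordinate of $\bar v^l_t(x)$. Then $X$ is a $\Lambda_1$-Lipschitz function of the standard Gaussians that define $W_0$. Permuting the neurons of layer $l$ preserves the law of $W_0$ and permutes the coordinates of $\bar v^l_t$. Hence
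$$\mathbb EX^2=\mathbb E\|\bar v^l_t(x)\|^2\le\Lambda_1^2.$$
Set $B_{t,l}=\Lambda_1(1+\log d)$. Integrating the tail bound in (E1) gives
$$\mathbb E\|\bar v^l_t(x)-[\bar v^l_t(x)]\|^2=\mathbb E(|X|-B_{t,l})_+^2\le4\Lambda_1^2e^{-(\log d)^2/2}.$$
There are only constantly many levels, so all of them are polylogarithmic. Markov's inequality finishes the proof. ∎

**Lemma B.3 (SGD tracks the reference).** *Let $f$ be any of $z^l_t,h^l_t,u^l_t$. For clipped SGD, w.h.p.,*
$$\|f-\bar f\|_\infty\le\Lambda(d/\sqrt T+1/d).$$
*For fixed $\mu$, with probability $1-o(1)$,*
$$\|f-\bar f\|_{L^2(\mu)}\le\Lambda(\sqrt{d/T}+1/d).$$
*If $T\ge\Lambda d^2$, then w.h.p. clipped SGD and SGD coincide.*

*Proof.* Take $\theta$ to exceed the bound on $\|d\bar\nabla_l\|$ by at least one. Work on the event $\bar W_0=W_0$. The clipped iterates then have operator norm at most $\Lambda$.

At such weights, the chain-rule derivative of $g(x)$ with respect to $W$ has norm at most $\Lambda$. So each domain contributes a gradient of Frobenius norm at most $\Lambda$. Conditionally on the past, (E3) gives $\|\widehat\nabla_l-\nabla_l\|_F\le\Lambda/\sqrt T$ w.h.p.

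Put $\delta_t=\|W_t-\bar W_t\|_F$. Lemmas B.1(3) and B.2 give
$$\|d\widehat\nabla_l-d\bar\nabla_l\|_F\le\Lambda(\delta_t+d/\sqrt T+1/d). \tag{8}$$
Clipping projects onto a convex set containing $d\bar\nabla_l$, so it does not increase this distance. Since $\delta_0=0$, induction gives $\delta_t\le\Lambda(d/\sqrt T+1/d)$. If $T\ge\Lambda d^2$, the right side of (8) is at most one, and clipping never acts.

By the forward bounds in Lemma B.1 and by (4),
$$\|f-\bar f\|_\infty+\sqrt d\,\|f-\bar f\|_2\le\Lambda\delta_t.$$
This proves the uniform bound. It also shows that the event $\mathcal E=\{\|f-\bar f\|_2\le R\}$ holds w.h.p., for some $R=\Lambda(\sqrt{d/T}+1/d)$.

Now rotate all data by $Q$ and replace $W_0^1$ by $W^1_0Q^\top$. This preserves their joint law and the event $\mathcal E$, and it rotates the argument of $f-\bar f$. Therefore $\mathbb E[\mathbf 1_{\mathcal E}\|f(x)-\bar f(x)\|^2]$ does not depend on $x$. Its uniform average is at most $R^2$, so its $\mu$-average is too. Markov's inequality gives the second bound, at the cost of one more logarithm. ∎

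### B.3 Updates Act Linearly

For random fields, define
$$(f,f')=\mathbb E_{W_0}\mathbb E_x\langle f(x),f'(x)\rangle,\qquad |f|^2=(f,f).$$
Let $f_{[q]}$ be the component of $f$ in the spherical harmonics of degree $q$. Thus $f_{[1]}(x)=J_fx$, where $J_f=d\,\mathbb E_xf(x)x^\top$.

If $f$ is regular, then so is $f_{[1]}$. Indeed, flatness of $f-\mathbb E_xf$ gives $\|J_f\|\le\Lambda$, and $\|J_f-J_{f'}\|_F\le\sqrt d\,\|f-f'\|_2$.

**Lemma B.4.** *Let $c,h,f$ be regular, with $c$ and $h$ centered, and put $M=d\,\mathbb E_x\,ch^\top$. Then*
$$\big|Mf-(h_{[1]},f_{[1]})\,c_{[1]}\big|\le\Lambda\big(1/d+\sqrt{d/m}\big).$$

*Proof.* Let $K(x',x)=\langle h(x'),f(x)\rangle$ and $k=\mathbb E_{W_0}K$. Then
$$Mf(x)=d\,\mathbb E_{x'}c(x')K(x',x).$$
By regularity and (E1), $\mathbb E(K-k)^2\le\Lambda/m$ at every pair of inputs. Since $c$ is flat, (5) gives
$$\big\|d\,\mathbb E_{x'}c(x')(K-k)(x',x)\big\|\le\Lambda\sqrt d\,\|(K-k)(\cdot,x)\|_2 .$$
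So replacing $K$ by $k$ costs at most $\Lambda\sqrt{d/m}$ in the norm $|\cdot|$.

The kernel $k$ is rotation invariant. By (E4), its integral operator acts as a scalar on the $N_q$-dimensional space of harmonics of degree $q$. Its trace on that space is $(h_{[q]},f_{[q]})$. Hence
$$d\,\mathbb E_{x'}c(x')k(x',\cdot)=\sum_{q\ge1}\frac d{N_q}(h_{[q]},f_{[q]})\,c_{[q]}.$$
We have $N_1=d$, and $N_q\ge d^2/2$ for $q\ge2$. By orthogonality, the terms with $q\ge2$ have total norm at most $2|h||f||c|/d$. ∎

For $h=f=h^0$, the conclusion of Lemma B.4 holds with no error, by the definition of $J_c$.

**Lemma B.5.** *If $f$ is regular, then w.h.p. $\|f(x)\|$ is within $\Lambda\sqrt{d/m}$ of $|f|$ for all $x\in\mathbb S$.*

*Proof.* Let $\Lambda_1$ be the regularity constant. The law of $\|f(x)\|$ does not depend on $x$, and its second moment is $|f|^2$. It is a $(\Lambda_1/\sqrt m)$-Lipschitz function of standard Gaussians.

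By (E1), its mean is within $\Lambda_1/\sqrt m$ of $|f|$. It deviates from that mean by more than $\Lambda_1\sqrt{d/m}\,\log d$ with probability at most $2e^{-d(\log d)^2/2}$.

Take a union bound over a $(1/m)$-net of $\mathbb S$ of size at most $(3m)^d=e^{O(d\log d)}$. Lipschitz continuity in $x$ extends the bound to all of $\mathbb S$. ∎

**Proof of Theorem 3.1.** Unrolling the reference updates gives
$$\bar D^l_t:=\bar W^l_t-\rho_t^l\bar W^l_0=-\sum_{s<t}\eta^l_s\prod_{s<i<t}(1-\lambda\eta^l_i)\;d\,\mathbb E_x\,\bar c^l_s(\bar h^{l-1}_s)^\top. \tag{9}$$
Write $\bar u=\bar D^l_t\bar h^{l-1}_t$. By Lemma B.4, $\bar u$ is within $\Lambda(1/d+\sqrt{d/m})$ of a field that is linear in $x$. The closest such field is the orthogonal projection $\bar u_{[1]}$, so the same bound holds for $|\bar u-\bar u_{[1]}|$.

The field $\bar u-\bar u_{[1]}$ is regular. Lemma B.5 therefore gives, w.h.p.,
$$\sup_x\|\bar u(x)-J_{\bar u}x\|\le\Lambda(1/d+\sqrt{d/m}).$$

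Set $a^l_t=|\bar u_{[1]}|$. By Lemma B.5 applied to $\bar u_{[1]}$, all $d$ singular values of $J_{\bar u}$ are within $\Lambda\sqrt{d/m}$ of $a^l_t$. Let $O^l_t$ be the isometric factor in a polar decomposition of $J_{\bar u}$. Then
$$\|J_{\bar u}-a^l_tO^l_t\|\le\Lambda\sqrt{d/m}.$$
Lemma B.3 transfers these bounds from $\bar u$ to $u^l_t$ and proves both parts. ∎

**Proof of Corollary 3.2.** Let $a=a^L_t$ and $R=\sup_x\|g_t(x)-aO^L_tx\|$. By (4) and Theorem 3.1,
$$R\le3\varsigma\rho^L_t\|h^{L-1}_t\|_\infty+o(1).$$
Since $\ell$ is Lipschitz, $\Delta\le C\|g_t\|_2^2\le C(a+R)^2$. For small $c$ we have $R\le\frac\epsilon2\sqrt{\Delta/C}$. Then $a\ge\frac12\sqrt{\Delta/C}$, so $R\le\epsilon a$. ∎

## C. Features Are Kept: Proof of Theorem 3.3

We work with the reference process and drop the bars until the last paragraph. In this section, constants written $C$ do not depend on $\tau$ or $\varsigma$. The terms $o(1)$ vanish as $d\to\infty$ with the hyperparameters fixed. Errors in identities between fields are measured in $|\cdot|$.

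### C.1 Properties at Initialization

Define $K_0(s)=s$ and $K_l(s)=\mathrm{Cov}(\sigma(U),\sigma(V))$. Here $(U,V)$ is a centered Gaussian pair with variances $K_{l-1}(1)$ and covariance $K_{l-1}(s)$.

By the Hermite expansion, each $K_l$ is a power series with non-negative coefficients and no constant term. Its linear coefficient is positive, because $\sigma(s)>\sigma(-s)$ for $s>0$ implies $\mathbb E\,U\sigma(U)>0$. If $\sigma$ is not affine and $l\ge1$, some higher coefficient is positive too. Put $\kappa=K_{L-1}'(0)$.

**Lemma C.1.** *Uniformly in $x,x'$, we have $\langle h^l_0(x),h^l_0(x')\rangle-K_l(\langle x,x'\rangle)\to0$ in $L^1$. Moreover, $|(h_0^{L-1})_{[1]}|^2\to\kappa$.*

*Proof.* The initial fields are bounded by a constant, and capping acts with vanishing probability. We use induction on $l$.

Given the lower layers, the rows of the uncapped $W^l_0$ produce $m$ independent Gaussian pairs. By the law of large numbers, the uncentered kernel converges to $\mathbb E\sigma(U)\sigma(V)$. The centering terms average this kernel over uniform inputs, whose overlaps tend to zero. Since $K_{l-1}(0)=0$, their net effect is to subtract $(\mathbb E\sigma(U))^2$. This proves the first claim.

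Let $h=h^{L-1}_0$. By (E4), its mean kernel at overlap $s$ is $\sum_{q\ge1}|h_{[q]}|^2P_q(s)$. For fixed $s\in(0,1)$, it follows that
$$K_{L-1}(s)=|h_{[1]}|^2s+O(s^2)+o(1).$$
Divide by $s$, let $d\to\infty$, and then let $s\to0$. ∎

### C.2 A Recursion for the Linear Part

Write $h_t=h^{L-1}_t$, $H_t=(h_t)_{[1]}$ and $G_t=(g_t)_{[1]}$. The last layer has rate $\eta$, and we put $\beta=1-\lambda\eta$.

Define $E^l_t=\sum_{s<t}\eta^l_s|c^l_s||h^{l-1}_s|$. By (9) and Lemma B.4, every regular $f$ satisfies
$$|D^l_tf|\le E^l_t|f|+o(1),\qquad |(D^l_t)^\top f|\le E^l_t|f|+o(1)\qquad(l\ge2). \tag{10}$$
Also $|D^1_th^0|\le E^1_t$. The definitions of the forward and backward passes give
$$|h^l|\le C|z^l|,\qquad |c^l|\le C|v^l|\quad(l<L),\qquad |c^L|\le C|g|. \tag{11}$$
The leading terms of (10) and (11) contain no logarithmic factors.

**Lemma C.2.** *There are numbers $r_s\in[-C,C]$, with $r_s\le-2c_0+C|g_s|^2$, such that*
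$$G_t=\beta^tW^L_0H_t-\eta\sum_{s<t}\beta^{t-1-s}r_s\,(H_s,H_t)\,G_s+o(1). \tag{12}$$
*Moreover, $|g_t-G_t|\le3\varsigma\beta^t|h_t|+o(1)$ and $|W^L_0H_0|=\varsigma\sqrt\kappa+o(1)$.*

*Proof.* In the formula for $b^L_s$, replace $\Gamma$ by $\widetilde\Gamma=\mathbb E_{W_0}\Gamma$. By (E1), this costs at most $\Lambda/\sqrt m$.

The matrix $\widetilde\Gamma$ is a rotation-invariant function of the example. The bounded linear operator
$$f\mapsto\Big(x\mapsto\mathbb E_{\pi_x}\sum_kS_{jk}(\widetilde\Gamma)f(x_k)\Big)$$
therefore commutes with rotations. By (E4), it preserves each degree and acts on degree one as a scalar $r_s$. Testing it on $f(x)=x$ gives
$$r_s=2\,\mathbb E\sum_{j,k}\partial_{jk}\ell(\widetilde\Gamma)\langle x_j,x_k\rangle .$$
Each entry of $\widetilde\Gamma$ is at most $|g_s|^2$ in absolute value. The bounds on $r_s$ now follow from (1) and the bounds on $\ell$.

We have shown that $(c^L_s)_{[1]}=r_sG_s+o(1)$. Substituting this into (9) and applying Lemma B.4 proves (12). The bound on $|g_t-G_t|$ follows from (4) and Lemma B.4. The last claim follows from Lemma C.1, since $H_0$ is independent of $W^L_0$. ∎

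Fix a constant $s_*>0$ such that $|g_s|\le2s_*$ implies $r_s\le-c_0$.

### C.3 Completing the Proof

We first show that $|G_t|\ge a_*$ and $|h_t|\le C$ at the required times, for a constant $a_*>0$ independent of $\epsilon$.

**Part (a).** Here $\beta=1$. Put $M_t=\varsigma+\eta\sum_{s<t}|g_s|$. Consider times at which $M_t\le M_*$, where $M_*$ is a small constant independent of $\varsigma$.

We claim that $E^l_t\le CM_t^2+o(1)\le1$ for all $l<L$. Suppose this holds at all times $s<t$. Then (10) and (11) give
$$|h^l_s|\le C,\qquad E^L_s\le CM_s,\qquad |c^l_s|\le CM_s|g_s|+o(1)\quad(l<L).$$
Summing over $s$ proves the claim at time $t$.

Now use $z^l_t-z^l_0=W^l_0(h^{l-1}_t-h^{l-1}_0)+D^l_th^{l-1}_t$, layer by layer. We obtain
$$|h_t-h_0|\le CM_*^2+o(1),\qquad |g_t|\le CM_t.$$
In particular $M_{t+1}\le C_1M_t$, for a constant $C_1$.

For small $M_*$ and $s\le t$, it follows that
$$k_{st}:=-r_s(H_s,H_t)\ge c_0\kappa/2,\qquad |W^L_0(H_s-H_0)|\le\varsigma\sqrt\kappa/2 .$$
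Unrolling (12) gives $G_t=W^L_0\sum_{s\le t}w_{st}H_s+o(1)$, with weights $w_{st}\ge0$. Their sum $w_t$ satisfies
$$w_t=1+\eta\sum_{s<t}k_{st}w_s .$$
Consequently $\frac13\varsigma\sqrt\kappa\,w_t\le|G_t|\le2\varsigma\sqrt\kappa\,w_t$ for large $d$.

Lemma C.2 now gives $|g_s|\le C\varsigma w_s$. By the lower bound on $k_{st}$,
$$M_t\le C\varsigma w_t\le C_2|G_t|$$
for a constant $C_2$. Thus $M_{t+1}\ge(1+\eta/C_2)M_t$.

We start from $M_0=\varsigma\le M_*/C_1$. The sequence therefore enters $[M_*/C_1,M_*]$ within $O(\eta^{-1}\log(1/\varsigma))$ steps. At that time $|G_t|\ge a_*:=M_*/(C_1C_2)$.

**Part (b).** Apply (10) and (11) in the order of computation. All fields up to time $\tau$ then have norm $O_\tau(1)$, uniformly for $\gamma\le1$. For $l<L$, both $E^l_t$ and $1-\rho_t^l$ are $O_\tau(\gamma)$. Hence $|h_t-h_0|=O_\tau(\gamma)+o(1)$, and (12) yields
$$G_{t+1}=(1-\eta\lambda-\eta\kappa r_t)\,G_t+O_\tau(\gamma)+o(1).$$

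Take $\lambda\le c_0\kappa/2$. Take $\eta$ small enough that the multiplier is always at least $1/2$.

For small $\gamma$ we have $|h_t|\le C$. By Lemma C.2 there is then a time $t_0$, independent of $\tau$, such that $|g_t-G_t|\le s_*$ for $t\ge t_0$. Whenever $t\ge t_0$ and $|G_t|\le s_*$, the multiplier is at least $1+\eta c_0\kappa/2$.

Set $a_*=\min\{2^{-t_0-1}\sqrt\kappa,\ s_*/4\}$, and take $\gamma$ small in terms of $\tau$ and these constants. Then $|G_t|\ge a_*$ for all $t\le\tau$, by the following three cases.

- Up to time $t_0$, the norm starts at $\sqrt\kappa+o(1)$ and at worst halves at each step, up to the error term.
- After $t_0$, a step from above $s_*$ ends above $s_*/4$.
- After $t_0$, a step from $[a_*,s_*]$ does not decrease the norm.

**Conclusion.** In both parts, (4) gives $a^L_t\ge a_*-C\varsigma\beta^t$. By Lemmas B.5 and B.3, the SGD iterate satisfies $\|h^{L-1}_t\|_\infty\le C$ w.h.p. Theorem 3.1 then gives
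$$\sup_x\|g_t(x)-a^L_tO^L_tx\|\le C\varsigma\beta^t+o(1).$$
This is at most $\epsilon a^L_t$ once $\varsigma\beta^t\le c\epsilon$ for a small constant $c$. That inequality holds by the choice of $\varsigma$ in (a), and for $t\ge t_1=O(\log(1/\epsilon))$ in (b). For clipped SGD, use the $L^2(\mu)$ bounds of Lemma B.3 and Theorem 3.1 instead. ∎

## D. Proofs of Theorem 3.4 and Proposition 3.5

**Proof of Theorem 3.4.** Comparing with the zero probe gives $\|w\|\le\sqrt{2/\nu}$. Split $O^\top w=w_{\rm c}+w_{\rm b}$ into its core and background components. Let $\bar x_{\rm b}$ be the ID mean of the background, and put
$$p(x)=\langle w_{\rm c},x_{\rm c}\rangle+\langle w_{\rm b},\bar x_{\rm b}\rangle+w_0 .$$
Its risk $\mathcal R(p)$ is the same under the ID and OOD distributions.

The hinge loss is convex and $1$-Lipschitz. Replace $\tilde g(x)$ by $Ox$, and apply Jensen's inequality conditionally on $(x_{\rm c},y)$. This gives
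$$\mathcal R(p)\le\mathcal R_{\rm ID}+\epsilon\|w\|.$$

Consider the competing probe with weight $Ow_{\rm c}$ and intercept $w_0+\langle w_{\rm b},\bar x_{\rm b}\rangle$. Its ID risk is at most $\mathcal R(p)+\epsilon\|w\|$. Its penalty is smaller than that of $w$ by at least $\frac\nu2\|w_{\rm b}\|^2$. Optimality of $w$ therefore implies
$$\|w_{\rm b}\|^2\le4\epsilon\|w\|/\nu.$$

Under any OOD distribution, the probe differs from $p$ by at most $\epsilon\|w\|+2\|w_{\rm b}\|$ on average. Hence
$$\mathcal R_{\rm OOD}\le\mathcal R_{\rm ID}+2\epsilon\|w\|+2\|w_{\rm b}\|\le\mathcal R_{\rm ID}+8\epsilon^{1/2}\nu^{-3/4}.$$

For the scaled task (2), let $w^*=Ad_0^{-1/2}\sum_{j\in\mathcal S_{\rm core}}m_j$, with $A$ a large constant. Its margin is $Ad_0^{-1}\sum_{j\in\mathcal S_{\rm core}}z_j\ge0$. By Hoeffding's inequality, this is at least one except with probability $e^{-\Omega(d_0)}$. Comparing with the probe $Ow^*$ gives
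$$\mathcal R_{\rm ID}\le A\epsilon+A^2\nu/2+e^{-\Omega(d_0)}.$$
Setting $\nu=\epsilon^{2/7}$ finishes the proof. ∎

**Proof of Proposition 3.5.** (a) A last-layer gradient has rank at most $nT$, and clipping does not increase its rank. So $u^L_t$ takes values in a subspace of dimension at most $nTt$. Let $P$ be the orthogonal projector onto that subspace. Then
$$\|u^L_t(x)-aOx\|_2^2\ge a^2\,\mathbb E_x\|(I-P)Ox\|^2=a^2\Big(1-\frac{\|PO\|_F^2}d\Big)\ge a^2\Big(1-\frac{nTt}d\Big).$$

(b) Write $h=h_0^{L-1}$, $K=K_{L-1}$ and $x_\pm=\pm x_{\rm c}+x_{\rm b}$. For any objective, the rows of $D$ lie in the span of $h(x_+)$ and $h(x_-)$. Put
$$V=h(x_+)-h(x_-),\qquad V'=h(x_{\rm c}+x_{\rm b}')-h(-x_{\rm c}+x_{\rm b}').$$
By Lemma C.1, in probability,
$$\langle h(x_\pm),V\rangle\to\pm\big(K(1)-K(1-2\alpha)\big),\qquad \langle h(x_\pm),V'\rangle\to\pm\big(K(\alpha)-K(-\alpha)\big).$$
Define
$$\vartheta=\frac{K(\alpha)-K(-\alpha)}{K(1)-K(1-2\alpha)}.$$
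The limiting Gram matrix of $h(x_\pm)$ is invertible, since $K(1-2\alpha)$ is smaller than $K(1)$ in absolute value. So the projection of $V'-\vartheta V$ onto their span tends to zero. This gives $D(V'-\vartheta V)=o_{\mathbb P}(\|D\|)$.

It remains to check that $0<\vartheta<1$. Compare numerator and denominator one monomial at a time. For $q\ge1$,
$$0\le\alpha^q-(-\alpha)^q\le1-(1-2\alpha)^q ,$$
and the second inequality is strict for $q\ge2$. This is immediate for even $q$. For odd $q\ge3$ and $\alpha\le1/2$, use $2\alpha^q<2\alpha\le1-(1-2\alpha)^q$. For odd $q\ge3$ and $\alpha>1/2$, use strict convexity of $s^q$ on $[0,1]$.

The series $K$ has a positive linear coefficient and a positive higher coefficient, so the claim follows. ∎

## E. Standard Facts

See Boucheron et al. (2013) for the concentration inequalities and Atkinson & Han (2012) for spherical harmonics.

**(E1) Gaussian concentration.** If $F$ is an $A$-Lipschitz function of a standard Gaussian vector, then $\mathrm{Var}\,F\le A^2$ and $\Pr(|F-\mathbb EF|>As)\le2e^{-s^2/2}$. A standard Gaussian matrix with at most $m$ rows and at most $m$ columns has norm at most $3\sqrt m$ with probability at least $1-e^{-m/2}$.

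**(E2) Poincaré inequality.** An $A$-Lipschitz real function on $\mathbb S$ has variance at most $A^2/(d-1)$.

**(E3) Bounded differences.** Consider the mean of $T$ i.i.d. Euclidean vectors of norm at most $A$. It is within $A(1+s)/\sqrt T$ of its expectation with probability at least $1-e^{-s^2/2}$.

**(E4) Spherical harmonics.** For $d\ge3$, $L^2(\mathbb S)$ is the orthogonal sum of the spaces of harmonics of degrees $q\ge0$. Their dimensions satisfy $N_1=d$ and $N_q\ge(d+2)(d-1)/2$ for $q\ge2$. A bounded operator that commutes with $SO(d)$ acts as a scalar on each space.

The projector onto degree $q$ has kernel $N_qP_q(\langle x,x'\rangle)$, where
$$P_q(s)=\mathbb E\big(s+i\sqrt{1-s^2}\,Y\big)^q$$
and $Y$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. In particular, $\sup_q|P_q(s)-s^q|\to0$ as $d\to\infty$, for each fixed $s\in(-1,1)$.

## F. More Discussion on Related Work

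**Linear structure in high dimension.** The gap between degree one and higher degrees for inner-product kernels is classical (El Karoui, 2010; Ghorbani et al., 2021). Lemma B.4 applies that idea to the kernels of a trained network of finite width. Transferring symmetries of the data to the training dynamics follows Hajjar & Chizat (2023). Johnston & Fusi (2023) found that training on many tasks produces linear, abstract representations.

**Dynamics of deep networks.** Infinite-width feature-learning limits were developed by Yang & Hu (2020). Altrock & Dereich (2026) give uniform finite-width couplings to such limits, and Han & Imaizumi (2025) give a state evolution for networks of fixed width. Our argument does not identify a limit. It uses the spread of the data to obtain stability when the width is nearly proportional to the input dimension.

**Contrastive learning under shift.** HaoChen et al. (2022) and Shen et al. (2022) prove that probes on optimal contrastive representations transfer when unlabeled target data are part of pre-training. Theorem 3.1(a) needs no samples from the target region, and the downstream task may be chosen after pre-training.
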